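# A Nonmonotone Filter Method That Breaks the 0.3178 Barrier for Online Selection by Weighted Dominated Volume

Claude

*Autonomous unpublished manuscript*

A nonmonotone acceptance technique is introduced for filters that keep a bounded number of trial points and cannot take back a discarded point. For every $k$ and every trial sequence fixed in advance, a randomized version with $k$ entries retains in expectation at least $0.3763$ times the volume dominated by the best $k$ trial points. The same holds for every nondecreasing submodular function that vanishes on the empty set. The best earlier guarantee known to us tends to $0.3178$, which is the limit for deterministic monotone rules.

We also separate monotone from nonmonotone rules without randomization. For weighted dominated volumes and large $k$, a deterministic nonmonotone rule passes this limit by a very small constant. To come within a factor $1+\varepsilon$ of the best $k$ points, $\lceil 4k/\varepsilon\rceil$ entries suffice, and this order is optimal for $k\ge2$. Deterministic monotone rules need order $(k/\varepsilon)\ln(1/\varepsilon)$ entries when $k$ is large. The lower bounds use weighted volumes with an unrestricted number of criteria.

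## 1. Introduction

We study how a filter of limited size should choose among the trial points generated for a problem such as

$$
\min\ f(x),\qquad \text{s.t.}\quad c_i(x)=0,\quad i=1,\dots,m. \tag{P}
$$

Each trial point is judged by several criteria, for instance the objective $f$ and the violation $h=\|c\|^2$.

Fletcher and Leyffer [1] introduced the filter, which compares such criteria without a penalty parameter. Gould and Toint [2] measured progress by the area that the filter dominates and allowed this area to fall. Su, Liu, and Lu [3] relaxed their test and reported better numerical results at higher levels of nonmonotonicity. This suggests a basic question: can a filter provably retain more dominated area by sometimes giving area up?

The question has content when the number of entries is bounded. Dominated volume is known in multiobjective optimization as the hypervolume [4]. Bringmann and Friedrich [5] compared a bounded archive with the best selection in hindsight and gave an efficient rule with a constant guarantee.

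Since dominated volume is submodular, the problem is a case of online submodular maximization with free disposal. For that problem, Buchbinder et al. [6] and Chakrabarti and Kale [7] obtained the guarantee $1/4$, and deterministic rules cannot exceed $1/2$ asymptotically [6]. Chan et al. [8] obtained a guarantee tending to $1/R_*\approx0.3178$ as $k\to\infty$, where

$$
R_*=2+\ln R_*,\qquad R_*=3.1461\ldots. \tag{1}
$$

They also proved this optimal among deterministic rules that accept a point only when the objective strictly increases. We know of no better guarantee, even with randomization. Streaming methods approach $1/2$ [9, 10], but their output may contain points that were absent from an earlier output, which is forbidden here.

Motivated by these works, we propose a test that can accept a point with no present contribution, at the price of an immediate loss of volume. There are three main results.

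1. A randomized rule attains $0.3763$ for every $k$, every trial sequence fixed in advance, and every normalized nondecreasing submodular function (Theorem 6).
2. For weighted dominated volumes and large $k$, a deterministic rule exceeds $1/R_*$ by a very small absolute constant (Theorem 9). No deterministic monotone rule does so on this class (Theorem 10).
3. On the same class, for accuracy $1+\varepsilon$ and large $k$, monotonicity multiplies the capacity that a deterministic rule needs by a factor of order $\ln(1/\varepsilon)$ (Theorem 11).

These results concern the selection of points. They make no claim about convergence of the iterates to a solution of (P).

Several ingredients come from earlier work. Geometric thresholds, and the summation of sizes over them, are used in [9, 10]. Emek and Rosén [11] use a closely related system of levels for streaming set cover. Randomly shifted geometric grids are standard in problems with cancellation [12]. The queue in Algorithm C adapts a rule of Dütting et al. [13], and the adversary in Theorem 10 adapts that of [8]. What is new is the analysis of nested levels with a sampled lowest level, and the use of a small guard to improve on the queue.

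Section 2 states the selection problem, and Section 3 introduces the technique. The algorithms are given in Section 4 and analyzed in Section 5. The last section compares the guarantees numerically.

## 2. The Dominated Volume and the Selection Problem

Let $y(x)\in R^d$ be the vector of criteria, and put $D(x)=\{z\in R^d: z\ge y(x)\}$. Let $\mu$ be a Borel measure for which every $D(x)$ has finite measure. For a finite set $S$ of trial points, define

$$
D(S)=\bigcup_{x\in S}D(x),\qquad V(S)=\mu(D(S)). \tag{2}
$$

We call $V$ a *weighted dominated volume*; compare [14]. Lebesgue measure below a reference point gives the usual hypervolume, and for $y=(h,f)$ it gives the dominated area. The contribution of $x$ to $S$ is

$$
\alpha(x,S)=V(S\cup\{x\})-V(S).
$$

**Assumption**

(A1) $V(\emptyset)=0$, and $\alpha(x,S)\ge\alpha(x,T)\ge0$ whenever $S\subseteq T$.

(A2) $V$ has the form (2).

Clearly (A2) implies (A1). We assume (A1) throughout, and (A2) only where stated.

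Trial points $x_1,x_2,\dots$ arrive one at a time, and repetitions are treated as different points. A *rule of capacity $K$* produces filters satisfying

$$
\mathcal F_0=\emptyset,\qquad \mathcal F_t\subseteq\mathcal F_{t-1}\cup\{x_t\},\qquad |\mathcal F_t|\le K. \tag{3}
$$

As in [8], a rule may evaluate $V$ on sets that contain discarded points. Thus it may remember the short vector $y(x)$ after giving up $x$ itself. Its performance is compared with

$$
V^*_{k,t}=\max\{V(S): S\subseteq\{x_1,\dots,x_t\},\ |S|\le k\}.
$$

A rule is *monotone* if it accepts $x_t$ only when $\alpha(x_t,\mathcal F_{t-1})>0$. This includes every rule that requires a strict increase of volume on acceptance.

We use two standard facts; for the second, see [15].

**Lemma 1.** *For finite sets $S$ and $T$,*

$$
V(T)\le V(S)+\sum_{x\in T}\alpha(x,S). \tag{4}
$$

*If a random subset $T'\subseteq T$ contains each point of $T$ with probability $p$, then*

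$$
E\,V(S\cup T')\ge V(S)+p\,\bigl(V(S\cup T)-V(S)\bigr). \tag{5}
$$

*Proof.* Order $T$, and let $w_x$ be the contribution of $x$ to the union of $S$ and the predecessors of $x$. Then $\sum_{x\in T}w_x=V(S\cup T)-V(S)$ and $w_x\le\alpha(x,S)$, which gives (4). By (A1), $V(S\cup T')\ge V(S)+\sum_{x\in T'}w_x$. Taking expectations gives (5). □

## 3. A New Nonmonotone Filter Technique

A monotone rule must reject a point whose region is already covered, even if the covering uses many small entries. When those entries are later displaced, the region is lost, although one point could have kept it. We therefore compare a trial point only with entries of at least its own priority.

Fix $r>1$ and $u\in[0,1)$, and let $\tau_i=r^{i+u}$ for integers $i$. Suppose that every member of $S$ carries an integer level, and let $S^{\ge i}$ consist of the members of level at least $i$. The *level of $x$ relative to $S$* is

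$$
\ell(x,S)=\max\{i:\ \alpha(x,S^{\ge i})\ge\tau_i\}. \tag{6}
$$

The set in (6) is bounded above because $\alpha(x,S^{\ge i})\le V(\{x\})$. If it is empty, we put $\ell(x,S)=-\infty$. A point keeps the level that it receives on insertion.

Call a set *separated* if each member of level $i$ contributes at least $\tau_i$ to the set of earlier members of level $i$. By (A1), this property is preserved by insertions according to (6) and by arbitrary deletions.

**Lemma 2.** *A separated set $S$ has at most $V(S)/\tau_i$ members of level $i$. If all its levels are at least $j$, then*

$$
|S|\le\frac{r}{r-1}\,\frac{V(S)}{\tau_j}. \tag{7}
$$

*Proof.* The successive contributions of the members of level $i$ are each at least $\tau_i$, and their sum is at most $V(S)$. Summing the resulting bound over $i\ge j$ gives (7). □

**Lemma 3.** *Suppose that a point $x$ is inserted into $S$ on arrival if its level is at least $i$. Suppose also that no member of level at least $i$ has been deleted. Then the current set satisfies $\alpha(x,S^{\ge i})<\tau_i$.*

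*Proof.* If the level of $x$ was at least $i$, then $x\in S^{\ge i}$ and its contribution is zero. Otherwise the inequality held when $x$ arrived, and $S^{\ge i}$ has only grown since then. □

## 4. The New Nonmonotone Filter Algorithms

The first algorithm is deterministic and stores only the filter and its levels.

**Algorithm A** (capacity $K$)

*Step 0.* Set $r=2$, $u=0$, and $\mathcal F=\emptyset$.

*Step 1.* Receive $x$. If $\ell(x,\mathcal F)>-\infty$, insert $x$ with this level.

*Step 2.* If $|\mathcal F|>K$, delete an entry of lowest level. Go to Step 1.

The second algorithm also keeps a record $\mathcal R$ of criteria vectors. Levels are computed from the record, and the filter holds a random sample of the lowest recorded level.

**Algorithm B** (capacity $k$)

*Step 0.* Set $r=11/4$ and draw $u$ uniformly from $[0,1)$. Set $\mathcal F=\mathcal R=\emptyset$ and $b=-\infty$.

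*Step 1.* Receive $x$ and compute $i=\ell(x,\mathcal R)$. Reject $x$ and repeat Step 1 if $i=-\infty$, if $i<b$, or if $i=b$ and $\mathcal R$ already has $4k$ members of level $b$.

*Step 2.* Insert $x$ into $\mathcal R$ and $\mathcal F$, with level $i$ and an independent uniform mark in $[0,1]$. If $|\mathcal F|>k$, delete from $\mathcal F$ the entry whose pair (level, mark) is lexicographically smallest.

*Step 3.* If $|\mathcal R|>k$, set $b=\max\{j:|\mathcal R^{\ge j}|>k\}$ and replace $\mathcal R$ by $\mathcal R^{\ge b}$. Go to Step 1.

The number $b$ never decreases, and the record has at most $5k$ members after Step 3.

The third algorithm requires (A2). It divides its capacity between a queue $Q$ and a small guard $G$ that uses (6). Its constants are

$$
\beta=\ln R_*,\quad J=1100,\quad \Gamma=2^{J+6},\quad g=\Bigl\lfloor\frac{12k}{\Gamma}\Bigr\rfloor,\quad \kappa=k-g,\quad a=\Bigl(1+\frac\beta\kappa\Bigr)^{\kappa}. \tag{8}
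$$

Note that $a\le R_*$ and that $a\to R_*$ as $k\to\infty$.

**Algorithm C** (capacity $k$)

*Step 0.* Set $r=2$, $u=0$, $Q=G=\emptyset$, and $W=0$.

*Step 1.* Receive $x$. Set $p(x)=\beta W/\kappa$ and $C=D(x)\setminus\bigcup_{x'\in Q}C(x')$.

*Step 2.* If $\mu(C)>p(x)$, increase $W$ by $\mu(C)$ and insert $x$ into $Q$. Its *claimed region* is $C(x)=C$, and its *stamp* is the new value of $W$. Then delete from $Q$ every entry with stamp at most $W/a$.

*Step 3.* Let $i=\ell(x,G)$. If $i>-\infty$ and $2^i\ge\Gamma p(x)$, insert $x$ into $G$ with level $i$. If $|G|>g$, delete from $G$ an entry of lowest level.

*Step 4.* Set $\mathcal F=Q\cup G$ and go to Step 1.

Successive stamps grow by a factor greater than $1+\beta/\kappa$, so $|Q|\le\kappa$. Hence all three algorithms satisfy (3). We make no claim about the running time of Algorithm C.

## 5. The Approximation Properties

We first show that Algorithm A controls the contribution of every point seen so far.

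**Theorem 4.** *For every trial sequence and all $s\le t$, Algorithm A satisfies*

$$
\alpha(x_s,\mathcal F_t)\le\frac{4V(\mathcal F_t)}{K}. \tag{9}
$$

*Consequently $V^*_{k,t}\le(1+4k/K)\,V(\mathcal F_t)$ for every $k$.*

*Proof.* If no entry has been deleted, Lemma 3 applies for every $i$, and the left side of (9) is zero.

Otherwise let $b$ be the highest level of a deleted entry. After that deletion the filter had $K$ entries of level at least $b$, and later steps preserve this property. By (7), $K\le2V(\mathcal F_t)/2^b$. Lemma 3 with $i=b+1$ then gives

$$
\alpha(x_s,\mathcal F_t)<2^{b+1}\le4V(\mathcal F_t)/K.
$$

The last assertion follows from (4). □

We now analyze Algorithm B. For $2/9\le z<11/18$, define

$$
q_z(B)=B+\Bigl(1-\frac{B}{1-z}\Bigr)\Bigl(z-\frac{4B}{7}\Bigr),\qquad
\psi(z)=\min_{B\ge1-11z/4}q_z(B). \tag{10}
$$

Both $B=1-z$ and $B=7z/4$ are admissible in (10), and $q_z(B)=B$ at both. Therefore

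$$
\psi(z)\le\min\{1-z,\ 7z/4\}. \tag{11}
$$

**Lemma 5.** *Fix the trial sequence, a time $t$ with $V^*=V^*_{k,t}>0$, and the shift $u$. Let $j$ be the unique integer for which $z=k\tau_j/V^*$ lies in $[2/9,11/18)$. Then Algorithm B satisfies*

$$
E\,[V(\mathcal F_t)\mid u]\ge\psi(z)V^*.
$$

*Proof.* Given $u$, the record $\mathcal R$ and the number $b$ at time $t$ do not depend on the marks. If $b=-\infty$, then $\mathcal F_t=\mathcal R$. Otherwise the filter consists of the $k$ inserted points with the largest pairs (level, mark). It is then the union of $\mathcal R^{\ge b+1}$ and a uniformly random subset of level $b$, of size $k-|\mathcal R^{\ge b+1}|$.

For $i>b$, Lemma 3 applies to the record and to every trial point. By (4),

$$
V(\mathcal R^{\ge i})\ge V^*-k\tau_i. \tag{12}
$$

If $b<j$, the filter contains $\mathcal R^{\ge j}$, so $V(\mathcal F_t)\ge(1-z)V^*$. If $b>j$, the filter is a separated set of $k$ points of level at least $j+1$, so (7) gives $V(\mathcal F_t)\ge(7z/4)V^*$. In both cases (11) proves the claim.

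It remains to treat $b=j$. Put

$$
A=V(\mathcal R^{\ge j})/V^*,\qquad B=V(\mathcal R^{\ge j+1})/V^*.
$$

By (12), $B\ge1-11z/4$.

We also have $A\ge1-z$. If no point of level $j$ was rejected, this follows from Lemma 3 and (4) as before. If one was rejected, the record has $4k$ members of level $j$, and Lemma 2 gives $A\ge4z\ge1-z$.

Since $V(\mathcal F_t)\ge BV^*$, we may assume by (11) that $B<\min\{1-z,7z/4\}$. By Lemma 2, level $j$ has at most $kA/z$ members, and $|\mathcal R^{\ge j+1}|\le4kB/(7z)$. Each member of level $j$ therefore belongs to the filter with probability

$$
p\ge\frac{k-4kB/(7z)}{kA/z}=\frac{z-4B/7}{A}.
$$

Using (5) and $A\ge1-z$, we obtain

$$
\frac{E\,[V(\mathcal F_t)\mid u]}{V^*}\ge B+\Bigl(1-\frac BA\Bigr)\Bigl(z-\frac{4B}7\Bigr)\ge q_z(B)\ge\psi(z).\qquad\square
$$

**Theorem 6.** *Under (A1), for every $k\ge1$, every trial sequence fixed in advance, and every $t$, Algorithm B satisfies*

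$$
E\,V(\mathcal F_t)\ge0.3763\,V^*_{k,t}. \tag{13}
$$

*Proof.* We may assume $V^*_{k,t}>0$. The convex quadratic $q_z$ has its unconstrained minimum at $B=(10z-3)/8$. This value is admissible in (10) exactly when $z\ge11/32$. For smaller $z$, the minimum is at $B=1-11z/4$. Substitution gives

$$
\frac{\psi(z)}z=
\begin{cases}
\dfrac1z-\dfrac{29}4+\dfrac7{2(1-z)}, & \dfrac29\le z\le\dfrac{11}{32},\\[3mm]
\dfrac{53}{28}-\dfrac9{112z}-\dfrac7{16(1-z)}, & \dfrac{11}{32}\le z<\dfrac{11}{18}.
\end{cases}
$$

Since $u$ is uniform, $\ln z$ is uniform on an interval of length $\ln(11/4)$. By Lemma 5, the expected fraction retained is at least $I/\ln(11/4)$, where

$$
I=\int_{2/9}^{11/18}\frac{\psi(z)}z\,dz
=-\frac38+\ln\frac{99}{64}+\frac72\ln\frac{32}{27}-\frac9{112}\ln\frac{16}9-\frac7{16}\ln\frac{27}{16}.
$$

Finally, $I>0.38072$ and $\ln(11/4)<1.01161$, which proves (13). □

If the record is allowed to keep every point of finite level, then levels and marks do not depend on $k$. The same proof applies, with $b$ used only in the analysis. Thus a single assignment of priorities, each fixed on arrival, gives (13) for the top $k$ points for every $k$.

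We next show that the constant $R_*$ can be passed without randomization. Fix a time $t$ in Algorithm C. Let $W$, $Q$, $G$, and $\mathcal F$ denote the values at that time, and put $\pi=\beta W/\kappa$. We may assume $W>0$, since otherwise every trial point has volume zero.

Let $W(x)$ be the value of $W$ just after $x$ was processed. Let $U(s,s')$ be the union of all claimed regions, including those of deleted entries, with stamps in $(s,s']$.

**Lemma 7.** *Under (A2), Algorithm C has the following properties.*

(i) *For every trial point $x$, all of $D(x)$ except a set of measure at most $p(x)\le\pi$ lies in $U\bigl(\kappa p(x)/(\beta a),\,W(x)\bigr)$.*

(ii) *$\mu(U(0,s))\le s$ for every $s\ge0$.*

(iii) *$U(W/a,W)\subseteq D(\mathcal F)$ and $V(\mathcal F)\ge(1-1/a)W$.*

*Proof.* When $x$ arrives, all stamps in the queue exceed $\kappa p(x)/(\beta a)$. The part of $D(x)$ outside their regions is either claimed or has measure at most $p(x)$. This proves (i).

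Each stamp is the sum of the measures claimed up to that time, which proves (ii).

The regions with stamps above $W/a$ belong to the current queue. They are pairwise disjoint, and their measures sum to at least $W-W/a$. This proves (iii). □

**Lemma 8.** *Under (A2), for all sufficiently large $k$,*

$$
V^*_{k,t}\le V(\mathcal F)+\frac Wa+k\pi-2g\pi. \tag{14}
$$

*Proof.* We have $4a/\beta<10.99$ and $\beta a<3.61$. Hence, for $k$ above an absolute constant,

$$
g\ge2\Gamma,\qquad \kappa\ge0.99k,\qquad g\beta\le\kappa,\qquad 1+\frac{4a\kappa}{\beta\Gamma}\le\frac{11g}{12}. \tag{15}
$$

Let $O$ be an optimal set of at most $k$ trial points.

*Case 1: an entry of level $i$ with $2^i\ge64\pi$ has been deleted from the guard.* Then $G$ has $g$ entries, each of level at least $i$. By Lemma 7 and (15), $V(G)\le W+g\pi\le2W$.

Let $G_0=\{x\in G:W(x)\le W/a\}$. With at most one exception, each $x\in G\setminus G_0$ has $p(x)>\pi/a$. By Step 3, its level $i'$ then satisfies $2^{i'}>\Gamma\pi/a$. From (7) and (15),

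$$
|G\setminus G_0|\le1+\frac{4aW}{\Gamma\pi}\le\frac{11g}{12}.
$$

Thus $|G_0|\ge g/12$. By (7), $V(G_0)\ge32\pi|G_0|$. By Lemma 7(i), all but $\pi|G_0|$ of this volume lies in $U(0,W/a)$. Hence

$$
\mu\bigl(U(0,W/a)\cap D(\mathcal F)\bigr)\ge31g\pi/12\ge2g\pi.
$$

Lemma 7 also gives $V(O)\le V(\mathcal F)+\mu\bigl(U(0,W/a)\setminus D(\mathcal F)\bigr)+k\pi$. Since $\mu(U(0,W/a))\le W/a$, inequality (14) follows.

*Case 2: no such entry has been deleted.* For a trial point $x$, apply Lemma 3 with the least $i$ such that $2^i\ge\max\{64\pi,\Gamma p(x)\}$. This gives

$$
\alpha(x,G)\le2\max\{64\pi,\Gamma p(x)\}\le2\Gamma\pi. \tag{16}
$$

For $0\le\sigma\le\pi$, put $s=\kappa\sigma/(\beta a)$. Consider the regions with stamps in $(s,W/a]$. Apart from the first, their total measure is at most $W/a-s$. By (16), the first has measure at most $2\Gamma\pi$ outside $D(\mathcal F)$.

Define $e_x(\sigma)=p(x)$ if $p(x)\ge\sigma$, and $e_x(\sigma)=\alpha(x,G)$ otherwise. By Lemma 7(i) and (iii), the part of $D(x)$ outside $D(\mathcal F)\cup U(s,W/a)$ has measure at most $e_x(\sigma)$. Therefore

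$$
V(O)\le V(\mathcal F)+\frac Wa-\frac{\kappa\sigma}{\beta a}+2\Gamma\pi+\sum_{x\in O}e_x(\sigma). \tag{17}
$$

We average (17) over $\sigma$. For $j=1,\dots,J$, give $\sigma=2^{-j}\pi$ the weight $2^j/(8\Gamma)$, and give the remaining weight to $\sigma=0$.

If $p(x)\ge\pi/2$, then $e_x(\sigma)=p(x)\le\pi$ for all these values. Otherwise let $j\le J$ be the largest index with $p(x)<2^{-j}\pi$. Since $\Gamma2^{-j}\ge64$, (16) gives $\alpha(x,G)\le2\Gamma2^{-j}\pi$. The values $\sigma>p(x)$ have total weight at most $2^{j+1}/(8\Gamma)$. So the average of $e_x$ is at most $p(x)+\pi/2\le\pi$.

By (8) and (15), the average of $\kappa\sigma/(\beta a)$ is

$$
\frac{\kappa J\pi}{8\Gamma\beta a}\ge\frac{0.99\cdot1100}{8\cdot12\cdot3.61}\,g\pi\ge3g\pi.
$$

Since $2\Gamma\le g$, the average of (17) implies (14). □

**Theorem 9.** *There are absolute constants $\delta>0$ and $k_0$ such that, under (A2) and for $k\ge k_0$, Algorithm C satisfies*

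$$
V^*_{k,t}\le(R_*-\delta)\,V(\mathcal F_t)
$$

*for every trial sequence and every $t$.*

*Proof.* We have $k\pi-2g\pi=\beta W(1-g/\kappa)$. Lemmas 7(iii) and 8 give

$$
\frac{V^*_{k,t}}{V(\mathcal F_t)}\le1+\frac{1/a+\beta-\beta g/\kappa}{1-1/a}.
$$

As $k\to\infty$, $a\to R_*$ and $g/\kappa\to12/(\Gamma-12)$. By (1), $\beta=R_*-2$, so that

$$
1+\frac{1/R_*+\beta}{1-1/R_*}=R_*.
$$

The limit of the bound is thus less than $R_*-12/\Gamma$, and we may take $\delta=12/\Gamma$. □

The constant $\delta$ is minute and $k_0$ is enormous. The purpose of Theorem 9 is to establish that the separation is strict.

For the lower bounds we use the following weighted volumes. Place an atom of weight $\omega_j$ at $\mathbf 1-e_j\in R^d$ for $j=1,\dots,d$, where $e_j$ is the $j$th unit vector. For $T\subseteq\{1,\dots,d\}$, the criteria vector $\mathbf 1-\sum_{j\in T}e_j$ dominates exactly the atoms indexed by $T$. We may therefore describe a trial point by the set of atoms that it covers.

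**Theorem 10.** *Let $R>1$ and $\nu\ge1$. Suppose that, for infinitely many $k$, a deterministic monotone rule of capacity $K\le\nu k$ guarantees $V^*_{k,t}\le RV(\mathcal F_t)$. Suppose this holds for all weighted dominated volumes in all dimensions, all sequences, and all $t$. Then*

$$
\nu(R-1)\ge1+\ln(\nu R). \tag{18}
$$

*In particular, $\nu=1$ forces $R\ge R_*$, as in* [8].

*Proof.* Fix $q>1$, $0<\lambda<1/\nu$, and a positive integer $L$. Choose an admissible $k$ with $k-L>\lambda K$. Then choose $N$ with $N(k-L-\lambda K)>L^2K$.

For each $i=1,\dots,N$, take $K+k$ atoms of weight $q^i$. In phase $i$, offer these atoms singly, and let $a_i\le K$ be the number of them that the filter then holds. End the phase by offering one point that covers exactly these $a_i$ atoms. Its contribution is zero, so it is rejected. Put $a_i=0$ for $i\le0$.

Let $n_{j,i}$ be the number of atoms of phase $j$ held at the end of phase $i$. Then $n_{j,i}\le a_j$ and $\sum_jn_{j,i}\le K$. A competing selection can take the covering points of the last $L$ phases and $k-L$ further atoms of phase $i$. Hence

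$$
R\sum_{j\le i}n_{j,i}\,q^{j-i}\ge k-L+\sum_{l=0}^{L-1}a_{i-l}\,q^{-l}. \tag{19}
$$

Write $v_+=\max\{v,0\}$ and $M=\sum_ia_i$. We have

$$
Rn_{j,i}q^{j-i}\le\lambda n_{j,i}+a_j(Rq^{j-i}-\lambda)_+.
$$

Summing (19) over $i$ therefore yields

$$
N\lambda K+M\sum_{l\ge0}(Rq^{-l}-\lambda)_+\ \ge\ N(k-L)+M\sum_{l=0}^{L-1}q^{-l}-L^2K.
$$

By the choice of $N$, it follows that

$$
\sum_{l\ge0}(Rq^{-l}-\lambda)_+>\sum_{l=0}^{L-1}q^{-l}.
$$

This inequality no longer involves $k$. Let $L\to\infty$, multiply by $\ln q$, and let $q\downarrow1$. We obtain

$$
R-\lambda-\lambda\ln(R/\lambda)=\int_0^\infty(Re^{-s}-\lambda)_+\,ds\ge1.
$$

Letting $\lambda\uparrow1/\nu$ gives (18). □

**Theorem 11.** *Let $0<\varepsilon\le1/2$. Consider rules that guarantee $V^*_{k,t}\le(1+\varepsilon)E\,V(\mathcal F_t)$ for all weighted dominated volumes in all dimensions, all fixed sequences, and all $t$.*

(i) *Capacity $\lceil4k/\varepsilon\rceil$ suffices for Algorithm A. Every rule, even a randomized one, needs capacity at least $(k-1)/(4\varepsilon)$.*

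(ii) *Capacity $\lceil(4k/\varepsilon)\ln(3/\varepsilon)\rceil$ suffices for a deterministic monotone rule. For $k$ sufficiently large in terms of $\varepsilon$, every such rule needs capacity greater than $(k/\varepsilon)\ln(1/\varepsilon)$.*

*Proof.* (i) Sufficiency is Theorem 4. For necessity, offering $k$ different unit atoms shows that $K\ge k/2$.

Now offer $2K$ unit atoms singly. Follow them by a point that covers all but $k-1$ of them, the exceptions being chosen uniformly at random. The optimum is $2K$. The filter holds at most half of the atoms before the last point arrives, so its expected final volume is at most $2K-(k-1)/2$. The guarantee then forces $2K\varepsilon\ge(k-1)/2$.

(ii) Inequality (18) fails for $R=1+\varepsilon$ and $\nu=\varepsilon^{-1}\ln(1/\varepsilon)$. This proves necessity.

For sufficiency we use the rule of [13] with other parameters. Let $S$ be the set of all points accepted so far. Accept $x$ if $\alpha(x,S)>\varepsilon V(S)/(3k)$, and keep the last $K$ accepted points. This rule is monotone, and (4) gives $V^*_{k,t}\le(1+\varepsilon/3)V(S)$. For the stated capacity,

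$$
V(S\setminus\mathcal F_t)\le\Bigl(1+\frac{\varepsilon}{3k}\Bigr)^{-K}V(S)\le\frac\varepsilon3V(S).
$$

Hence $V(\mathcal F_t)\ge(1-\varepsilon/3)V(S)$. It remains to note that $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. □

## 6. Some Numerical Comparisons

The level test can decrease even the ordinary planar area. Take $K=3$ in Algorithm A, and describe each point by the rectangle between it and the reference point. The rectangles $3.9\times2$, $2\times3.9$, and $0.1\times24$ receive levels $2$, $1$, and $1$, and they dominate area $13.61$. The rectangle $2.9\times2.9$ contributes only $0.81$, but it receives level $3$ and is accepted. The area falls to $12.41$ or $12.52$, according to which entry of level $1$ is deleted.

Table 1 evaluates the proved bounds on $V^*_{k,t}/E\,V(\mathcal F_t)$; smaller values are better. The second column is the lower bound (18) for weighted volumes as $k\to\infty$.

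**Table 1**

| $K/k$ | Deterministic monotone rules, at least | Nonmonotone rules, at most |
|---|---|---|
| 1 | 3.146 | 2.658 (B, randomized) |
| 1 | $R_*$ | $R_*-\delta$ (C, deterministic, large $k$) |
| 32 | 1.143 | 1.125 (A, deterministic) |
| 100 | 1.056 | 1.040 (A, deterministic) |
| 1000 | 1.0079 | 1.0040 (A, deterministic) |

The upper bounds apply in particular to the area in the $(h,f)$-plane. We have not proved the lower bounds for that special case. The optimal constants for unrestricted rules with $K=k$ also remain undetermined.
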